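\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}^0}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\diag}{diag}

\title{A Simpler Proof of the Circuit Complexity Bound\\
for Visual Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuit upper bounds tell us what a neural architecture cannot compute.
Ke, Li, Liang, Shi and Song showed that a Visual AutoRegressive (VAR) model
with $O(1)$ layers and $\poly(n)$ precision can be simulated in
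$\mathsf{DLOGTIME}$-uniform $\TC$. Their argument rests on Chiang's
floating-point circuits, of which the most delicate computes a correctly
rounded sum. We give a simpler proof of the full theorem, starting from
integer arithmetic. To add floating-point numbers, we let a short accumulator
overflow at every relevant scale and keep the highest scale at which its
content is large. This replaces the clustering of summands and its case
analysis. The same lemma decides the rounding of sums, products, quotients
and square roots, and one induction then covers every layer.
\end{abstract}

\section{Introduction}

The Visual AutoRegressive (VAR) model \cite{tjy24} generates an image from
coarse to fine, predicting a whole token map at each scale. Ke, Li, Liang,
Shi and Song \cite{kll25} formalized the model and bounded its expressive
power: with constantly many layers and polynomial precision, it lies in
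$\mathsf{DLOGTIME}$-uniform $\TC$.

Their proof passes through ten statements about individual layers and phases.
These rest on the floating-point lemmas of Chiang
\cite[Lemmas 10--12]{chi24}, which carry the real difficulty. A $p$-bit
exponent can be as large as $2^p$, so an exact sum may have exponentially many
digits. Its largest terms may also cancel, so the small ones cannot be
discarded. Chiang clusters the summands by the transitive closure of a
closeness relation, adds each cluster, selects the two largest cluster sums,
and rounds by a three-case analysis. Binary operations get separate formulas
with guard, round and sticky bits, and the square root gets its own rounding
correction. This prompts the following question:
\begin{center}
{\it How little is needed to get from integer arithmetic to the $\TC$ bound
for VAR?}
\end{center}

We show that one short lemma about residues does most of the work. Our
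contributions are as follows.
\begin{itemize}
\item We find the sign and leading bits of any sum $\sum_i a_i2^{e_i}$ without
clustering the terms or tracking cancellation (Lemma~\ref{lem:sum}).
\item We obtain all correctly rounded operations from a single rounding rule,
whose only test is another call to that lemma (Lemma~\ref{lem:round} and
Proposition~\ref{pro:ops}). No guard or sticky bits occur.
\item We deduce the theorem of \cite{kll25}, with the same number format,
precision and uniformity, and with no lemma about any particular layer
(Theorem~\ref{thm:main}).
\end{itemize}
No result about floating-point circuits or neural networks is assumed. The one
imported tool is integer arithmetic in uniform $\TC$ (Fact~\ref{fac:int}).
The earlier proof needs it too, and Remark~\ref{rem:div} explains why integer
division cannot be avoided.

{\bf Roadmap.} Section~\ref{sec:related} credits earlier work.
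Section~\ref{sec:pre} fixes the circuit class and the number format.
Section~\ref{sec:model} recalls the model. Section~\ref{sec:proof} contains
the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Circuit Complexity and Neural Networks}
Merrill and Sabharwal \cite{ms23} placed log-precision transformers in
logspace-uniform $\TC$. Chiang \cite{chi24} treated polynomial precision under
$\mathsf{DLOGTIME}$-uniformity. That paper is the closest to ours, and our
final induction spells out the composition argument of its Theorem~13. The
VAR theorem and the formulation in Section~\ref{sec:model} are due to
\cite{kll25}. The same layer-by-layer method was later applied to FlowAR
\cite{cgk25}.

\subsection{Arithmetic in Threshold Circuits}
Hesse, Allender and Barrington \cite{hab02} put integer division and iterated
multiplication in uniform $\TC$. Evaluating truncated power series with such
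circuits is a standard technique \cite{mt99,hab02,jer12}.
Lemma~\ref{lem:series} is an instance of it, with the range reductions of
\cite[Lemma 12]{chi24}. Cheng, Huang and Wu \cite{chw26} give shallow circuits
for approximate sums of nonnegative floating-point numbers, where no
cancellation occurs.

\subsection{Correctly Rounded Summation}
Rounding by an approximation followed by a sign test is a familiar idea.
Chiang uses it for square roots. Lef\`evre \cite{lef17} uses it for sums, with
a two's complement accumulator that moves sequentially down the exponents. It
is also folklore that overflow in such an accumulator is harmless if the final
result fits. What we have not seen elsewhere is the selection rule of
Lemma~\ref{lem:sum}, which lets all scales be examined independently.

\section{Preliminary}\label{sec:pre}
Section~\ref{sec:notation} sets notation, Section~\ref{sec:circuits} states
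what we use about circuits, and Section~\ref{sec:tools} defines floating-point
arithmetic.

\subsection{Basic Notations}\label{sec:notation}
Integers are written in binary, except that the precision $p\ge1$, the
accuracy $q\ge1$ and array dimensions are written in unary. A fraction is a
pair of integers, not necessarily coprime. A sign is $-1$, $0$ or $1$.

\subsection{Key Concepts in Circuit Complexity}\label{sec:circuits}
A function is in \emph{uniform $\TC$} if it is computed by a family of
polynomial-size, constant-depth circuits with $\mathsf{NOT}$ gates and
unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates,
whose gate types and connections can be checked in deterministic logarithmic
time.

\begin{fact}[Integer arithmetic in $\TC$ \cite{bis90,hab02}]\label{fac:int}
Uniform $\TC$ is closed under composition and under applying a function to all
entries of a list in parallel. It contains selection of a list entry and the
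following operations on integers: subtraction, comparison, bit length,
division with remainder, and the maximum, sum and product of a list.
\end{fact}

See \cite[Section 2]{jer12} and \cite[Theorem 2]{chi24} for these statements.
Taking the product of the denominators as a common denominator extends the
arithmetic to fractions. Every algorithm below consists of constantly many
such steps, so Fact~\ref{fac:int} accounts for its size, depth and uniformity.

\subsection{Basic Tools}\label{sec:tools}

\begin{definition}[Floating-point numbers \cite{chi24,kll25}]
The set $\F_p$ of \emph{floats} consists of the numbers $a2^e$, stored as
integer pairs $(a,e)$, with significand $|a|\in\{0\}\cup[2^{p-1},2^p)$ and
exponent $e\in[-2^p,2^p)$. For real $z$, $\round_p(z)$ is the nearest float.
A tie goes to the even significand, and toward zero if that does not decide.
\end{definition}

Thus $\round_p$ is odd and nondecreasing.

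\begin{definition}[Floating-point operations \cite{chi24,kll25}]\label{def:ops}
The operations $+,-,\times,\div,\sqrt{\cdot}$ and the sum of a list return
$\round_p$ of the exact result. Undefined results, such as $x/0$, are set to
$0$. The exponential returns a float within $2^{-p}\exp(x)$ of $\exp(x)$
whenever $\exp(x)$ lies between the least and greatest positive floats.
\end{definition}

As in \cite{chi24,kll25}, the exponential is specified only by its error, and
the simulation must supply an implementation. Our circuits use one
intermediate format.

\begin{definition}[Approximation]
A \emph{$q$-approximation} of a real $z$ is a number $\tilde z=(a/b)2^e$,
stored as three integers, such that $|z-\tilde z|\le2^{-q}|\tilde z|$.
\end{definition}

Since $q\ge1$, the numbers $z$ and $\tilde z$ have the same sign.

\section{Model Formulation}\label{sec:model}
We recall the three phases of the model of \cite{kll25}, writing each layer
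entry by entry. Throughout, $X$ is the input of a layer, $Y$ is its output,
and the operations are those of Definition~\ref{def:ops}. The model has $n$
tokens of dimension $d$.

\subsection{Phase 1: VAR Transformer}

\begin{definition}[Up-interpolation layer]
Let $W$ be a bicubic spline kernel, whose four values $W(-1),\dots,W(2)$ we
count among the parameters. A map of size $h\times w$ is enlarged to size
$h'\times w'$ by
\[
Y_{i,j,l}=\sum_{s,t\in\{-1,0,1,2\}}
W(s)\,X_{\lfloor ih/h'\rfloor+s,\ \lfloor jw/w'\rfloor+t,\ l}\,W(t),
\]
where entries outside the map are $0$.
\end{definition}

\begin{definition}[Attention, MLP and layer normalization]
The attention layer $\diag(A\mathbf 1)^{-1}AXW_V$ is given by
\[
A_{i,j}=\exp\Big(\sum_t\Big(\sum_s X_{i,s}\sum_c(W_Q)_{s,c}(W_K)_{t,c}\Big)
X_{j,t}\Big),\qquad
Y_{i,l}=\frac{\sum_jA_{i,j}\sum_sX_{j,s}(W_V)_{s,l}}{\sum_jA_{i,j}}.
\]
The MLP layer is $Y_{i,l}=\sum_sW_{l,s}X_{i,s}+b_l$. The layer normalization
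(LN) layer is
\[
Y_{i,l}=\frac{X_{i,l}-\mu_i}{\sqrt{\sum_s(X_{i,s}-\mu_i)^2/d}},
\qquad \mu_i=\sum_sX_{i,s}/d.
\]
\end{definition}

Phase 1 starts from one token and runs $m=O(1)$ rounds. A round
up-interpolates each token map, stacks the maps as the rows of one matrix, and
applies attention followed by $O(1)$ MLP and LN layers.

\subsection{Phase 2: Feature Map Reconstruction}

\begin{definition}[Convolution layer]
For kernels $K^l$ and biases $b_l$,
\[
Y_{i,j,l}=\sum_{s,t,c}X_{i+s-1,\,j+t-1,\,c}\,K^l_{s,t,c}+b_l.
\]
\end{definition}

Phase 2 up-interpolates all token maps to the final resolution and convolves
them, in parallel. The resulting maps may be added entrywise.

\subsection{Phase 3: VQ-VAE Decoder}
The decoder is a sequence of $O(1)$ ResNet, attention and up-sample blocks.
Each block consists of $O(1)$ layers of the kinds above and entrywise
additions for its residual connections.

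\section{Complexity of VAR Models}\label{sec:proof}
Section~\ref{sec:sum} proves the key lemma on sums. Section~\ref{sec:series}
approximates square roots and exponentials. Section~\ref{sec:round} turns
approximations into floating-point operations, and Section~\ref{sec:main}
proves the theorem.

\subsection{Computing Sums}\label{sec:sum}
We read the sum through a short window of bit positions and ignore overflow.
A window placed too low may show a meaningless value. However, the
\emph{highest} window that shows a large value cannot have overflowed.

\begin{lemma}[Sums in $\TC$]\label{lem:sum}
Given $q$ and integers $a_1,e_1,\dots,a_N,e_N$, we can compute a
$q$-approximation of $S=\sum_ia_i2^{e_i}$, and hence the sign of $S$, in
uniform $\TC$.
\end{lemma}

\begin{proof}
Let $\ell$ be the bit length of $\sum_i|a_i|$. Put $H=2^{\ell+q}$ and
$L=\ell+q+4$, so that $2^L=16H$. For $t\in\mathbb Z$, the integer
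$T(t)=\sum_{i:\,e_i\ge t}a_i2^{e_i-t}$ satisfies
\begin{equation}\label{eq:tail}
|2^{-t}S-T(t)|\le\sum_i|a_i|<2^{-q}H.
\end{equation}
Let $R(t)\in[-8H,8H)$ be the residue of $T(t)$ modulo $2^L$. Call $t$
\emph{heavy} if $|R(t)|\ge H$. The algorithm is:
\begin{center}
\emph{Output $R(t)2^t$ for the largest heavy $t$, or $0$ if there is none.}
\end{center}

Only the terms with $t\le e_i<t+L$ affect $R(t)$. So $R(t)$ is computed by
adding integers of at most $\ell+L$ bits, and every heavy $t$ is among the
$NL$ numbers $e_i-s$ with $0\le s<L$. We try these in parallel and take a
maximum.

If $S=0$, then \eqref{eq:tail} gives $|T(t)|<H$ for all $t$, so no $t$ is
heavy. Otherwise, let $t_0$ be the integer with $2H\le2^{-t_0}|S|<4H$. For all
$t\ge t_0$, \eqref{eq:tail} gives $|T(t)|<5H$, so $R(t)=T(t)$. It also gives
$|T(t_0)|>H$, so $t_0$ is heavy. The largest heavy $t$ therefore has
$R(t)=T(t)$, and
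\[
|S-R(t)2^t|<2^{-q}H2^t\le2^{-q}|R(t)2^t|. \qedhere
\]
\end{proof}

\subsection{Computing Square Roots and Exponentials}\label{sec:series}
The binomial series serves for both functions.

\begin{lemma}[Square root and exponential in $\TC$]\label{lem:series}
Given $q$ and $x\in\F_p$, we can compute in uniform $\TC$ a $q$-approximation
of $\sqrt x$ if $x>0$, and of $\exp(x)$ if $|x|\le2^{p+2}$.
\end{lemma}

\begin{proof}
For fractions $u\in[1/4,1]$ and $y\in[0,1]$,
\begin{equation}\label{eq:binom}
u^y=\sum_{k\ge0}\ \prod_{j=1}^k\frac{(y-j+1)(u-1)}{j}.
\end{equation}
Each factor has absolute value at most $3/4$. The sum of the first $3(q+5)$
terms, computed exactly by Fact~\ref{fac:int}, thus has error at most
$4(3/4)^{3(q+5)}\le2^{-q-3}$. Since $u^y\ge1/4$, this sum is at least $1/8$,
so it is a $q$-approximation of $u^y$.

For the square root, read off from the exponent of $x$ a representation
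$x=u4^k$ with $u\in[1/4,1)$, and use $\sqrt x=u^{1/2}2^k$.

For the exponential, let $J=p+q+7$ and $\lambda=\sum_{k=1}^J1/(k2^k)$, so that
$\lambda\ge1/2$ and $0\le\ln2-\lambda\le2^{-J}$. Let $x'=x$ if
$|x|\ge2^{-J}$, and $x'=0$ otherwise. Then $x'$ is a fraction with $O(J)$
bits, so we can compute the fraction $v=x'/\lambda$. It satisfies
\[
|x-v\ln2|\le2^{-J}+2^{p+2}\cdot2^{1-J}\le2^{-q-3},
\]
and hence $|\exp(x)/2^v-1|\le2^{-q-2}$. By \eqref{eq:binom} we obtain a
$(q+2)$-approximation $\tilde z$ of
$2^v=(1/2)^{\lceil v\rceil-v}\,2^{\lceil v\rceil}$. Then
$|\exp(x)/\tilde z-1|\le(1+2^{-q-2})^2-1\le2^{-q}$.
\end{proof}

\subsection{Computing Floating-Point Operations}\label{sec:round}
An approximation leaves two candidates for the rounded value, and one sign
decides between them.

\begin{lemma}[Rounding in $\TC$]\label{lem:round}
From a $(p+2)$-approximation $\tilde z$ of $z>0$, we can compute $\round_p(z)$
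in uniform $\TC$ with at most one query for the sign of $z-\beta$, where
$\beta$ is a positive integer times a power of two.
\end{lemma}

\begin{proof}
Let $\alpha$ be the greatest float not exceeding $\tilde z=(a/b)2^e$. To find
it, use the bit lengths of $a,b$ and one comparison to get $k$ with
$2^{p-1}\le2^ka/b<2^p$. Then $\alpha=\lfloor2^ka/b\rfloor2^{e-k}$, unless
$e-k$ is below or above the exponent range, in which case $\alpha$ is $0$ or
the greatest float.

A float $\gamma\ge0$ is at distance at least $2^{-p}\gamma$ from every other
float, so $(1\pm2^{-p-2})\gamma$ rounds to $\gamma$. Since
$z\ge(1-2^{-p-2})\alpha$, we get $\round_p(z)\ge\alpha$. If $\alpha$ is the
greatest float, we are done. Otherwise let $\alpha'$ be the next float. Then
$z\le(1+2^{-p-2})\alpha'$, so $\round_p(z)\le\alpha'$. The sign of
$z-(\alpha+\alpha')/2$ and the tie rule choose between $\alpha$ and $\alpha'$.
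\end{proof}

\begin{proposition}[Floating-point operations in $\TC$]\label{pro:ops}
All operations of Definition~\ref{def:ops} can be computed in uniform $\TC$.
\end{proposition}

\begin{proof}
\emph{Arithmetic.} The exact result of $+,-,\times,\div$ or a list sum has the
form $z=S/b$, with $S$ as in Lemma~\ref{lem:sum} and $b$ a positive integer.
(For a product or quotient, $S$ has one term.) Lemma~\ref{lem:sum} gives a
$(p+2)$-approximation $\tilde S/b$ of $z$. We return $0$ if it vanishes, and
otherwise assume $z>0$ by symmetry. The query of Lemma~\ref{lem:round} asks
for the sign of $S-b\beta$, which Lemma~\ref{lem:sum} provides.

\emph{Square root.} For $x>0$, apply Lemmas~\ref{lem:series}
and~\ref{lem:round}. The query asks for the sign of $x-\beta^2$, which
Lemma~\ref{lem:sum} again provides.

\emph{Exponential.} Let $z=\exp(x)$. If $|x|>2^{p+2}$, then $z$ is out of
range, and we return the greatest float for $x>0$ and $0$ for $x<0$. Otherwise
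take a $(2p+3)$-approximation $\tilde z$ from Lemma~\ref{lem:series}. It has
the form $S/b$, so we can return $\round_p(\tilde z)$. To bound the error for
$z$ in range, let $\delta$ be the distance from $z$ to $\F_p$, and let
$\gamma$ be the greatest float not exceeding $z$. Half the gap above $\gamma$
is at most $2^{-p}\gamma$, so $\delta\le2^{-p}\gamma\le2^{-p}(z-\delta)$.
Using $\tilde z\le2z$, we conclude that
\[
|\round_p(\tilde z)-z|\le\delta+2|\tilde z-z|
\le\frac{z}{2^p+1}+\frac{z}{2^{2p+1}}\le2^{-p}z. \qedhere
\]
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Circuit complexity of the VAR model \cite{kll25}]
\label{thm:main}
Consider a VAR model with $O(1)$ layers in which the precision $p$ and all
dimensions are at most $\poly(n)$. A $\mathsf{DLOGTIME}$-uniform family of
threshold circuits of size $\poly(n)$ and depth $O(1)$ computes every bit of
its output from its input, dimensions and parameters.
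\end{theorem}

\begin{proof}
In every layer of Section~\ref{sec:model}, an output entry is given by a fixed
formula. The formula is built from array entries and the number $d$ by
$+,-,\times,\div,\sqrt{\cdot},\exp$ and sums over $\poly(n)$ index values. Its
subscripts, including those that stack and unstack token maps, are obtained
from the indices and dimensions by integer arithmetic.

We show by induction on such a formula that its value is a uniform $\TC$
function of the arrays, dimensions and free indices. For an array entry,
compute the subscripts and select the entry by Fact~\ref{fac:int}. For an
operation, evaluate the arguments and apply Proposition~\ref{pro:ops}. (Its
form $S/b$ also covers division by the integer $d$.) For a sum, evaluate the
summand at all index values in parallel and apply Proposition~\ref{pro:ops}.

A layer evaluates its formula at $\poly(n)$ output positions in parallel. The
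model composes $O(1)$ layers, keeping earlier arrays for the residual
connections. By Fact~\ref{fac:int} it is a uniform $\TC$ function, and its
input has $\poly(n)$ bits.
\end{proof}

The theorem includes the case $d=O(n)$ of \cite{kll25}. Since the parameters
are inputs, one circuit family serves all weights. The induction applies to
every fixed formula, so it covers any bracketing of the matrix products. It
also applies unchanged to any other uniform $\TC$ implementation of the
exponential or square root.

\begin{remark}[Integer division is unavoidable]\label{rem:div}
Take integers $1\le a,b<2^k$ with $k\ge2$, and put $p=2k+2$ and $B=b2^{2p}$.
On the row $(B,-B,a,-a,0,0,0,0)$, the LN layer finds mean $0$ and rounded
variance $B^2/4$. Its third output is therefore $2^{1-2p}\round_p(a/b)$. The
rounding error in $a/b$ is less than $1/b$, and $\lfloor a/b\rfloor$ is a
float, so $\lfloor\round_p(a/b)\rfloor=\lfloor a/b\rfloor$. Any uniform $\TC$
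simulation of this one layer thus yields the division theorem of \cite{hab02}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the uniform $\TC$ bound for VAR directly from integer
arithmetic. Long exponents and cancellation are both handled by taking the
highest window with a large residue, and the same lemma settles every rounding
decision. The architecture matters only in that it has constantly many layers,
each given by a fixed formula.

\end{document}
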